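\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LA}{\Lambda_{\mathrm{A}}(\cC)}
\newcommand{\wH}{w_{\mathrm{H}}}
\newcommand{\vc}{\boldsymbol{c}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An Elementary Proof of the Secrecy Gain Formula\\
for Construction A Lattices from Rate-$1/2$ Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bollauf, Lin, and Ytrehus showed that the secrecy gain of the Construction~A
lattice of a binary formally self-dual code is found by minimizing
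$W(\sqrt{1+t},\sqrt{1-t})$ over $0<t<1$, where $W$ is the weight enumerator.
We prove this theorem, for every binary linear code of rate $1/2$, from a
single change of variables in $\Z^2$. The proof quotes no theta function
identity, and needs neither the MacWilliams identity, a product formula, a
modular transformation, nor a derivative. We then examine the same authors'
sufficient condition for an even formally self-dual code to attain its secrecy
gain at the symmetry point. A code of length $22$ shows that this condition is
not sufficient as stated. On the other hand, no condition is needed for binary
self-dual codes, or for binary formally self-dual codes with a transitive
automorphism group.
\end{abstract}

\section{Introduction}

Wyner's \emph{wiretap channel}~\cite{Wyner} is the basic model of physical
layer security, in which channel noise hides a message from an eavesdropper.
When the noise is Gaussian, messages can be encoded as cosets of a lattice. The
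quality of that lattice is measured by its \emph{secrecy function}, a ratio of
theta series whose supremum is the \emph{secrecy gain}~\cite{OSB}.

Belfiore and Sol\'e~\cite{BS} conjectured that a unimodular lattice attains
this supremum at the symmetry point $\tau=1$. Ernvall-Hyt\"onen~\cite{EH}
confirmed this for the extremal even unimodular lattices then known. Bollauf,
Lin, and Ytrehus~\cite{BLY} turned to the larger class of \emph{formally
unimodular} lattices, and later to packings~\cite{BLY2}. Their main
theorem~\cite[Th.~2]{BLY} concerns Construction~A lattices from formally
self-dual codes. It expresses the secrecy function through the weight
enumerator and the parameter $t=\vartheta_4^2/\vartheta_3^2$, and so turns the
secrecy gain into a minimization over $0<t<1$.

A proof has to establish both the formula and the range of $t$. In~\cite{BLY},
the formula comes from quoted theta identities and two applications of the
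MacWilliams identity, and the range is studied by differentiating a quotient of
theta series. The closest later arguments are shorter, but rest on the
classical theory of theta functions. Kominers~\cite[Sec.~2]{Kom} obtains an
equivalent formula for self-dual codes directly from the quoted duplication
identities, and takes $\vartheta_4>0$ from Jacobi's product formula. Shi, Dai,
and Sol\'e~\cite[Lem.~1]{SDS}, working over $\Z_4$, find the range of
$\vartheta_4/\vartheta_3$ from Jacobi's modular transformation and continuity.

This work shows that the duplication identity alone does both jobs. That
identity has a two-line proof, which we include, so the theorem follows from
the definitions and the intermediate value theorem
(Section~\ref{sec:main}). The identity, its proof, and the idea of iterating it
belong to Gauss's theory of the arithmetic-geometric
mean~\cite[Ch.~2]{BB}. Our simplification is that nothing else is required, not
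even formal self-duality.

Section~\ref{sec:sym} is a complement on which that proof does not depend. It
treats the sufficient condition of~\cite[Th.~3]{BLY} for the maximum to lie at
$\tau=1$. That statement cannot be reproved in full, since we give a
counterexample. We prove its conclusion instead for all binary self-dual codes
and all transitive binary formally self-dual codes. For self-dual codes,
Bollauf and Lin~\cite{BL} had obtained this in individual cases and on average
(see the account in~\cite{Kom}), and Kominers~\cite{Kom} had shown that the
secrecy function is at least~$1$.

\section{Definitions and Preliminaries}

\subsection{Notation}

All codes are binary and linear, and an $[n,k]$ code has length $n$ and
dimension $k$. We write $\wH$ for the Hamming weight. The variables $\tau>0$
and $q\in(0,1)$ are always related by $q=e^{-\pi\tau}$.

\subsection{On Codes and Lattices}

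A code $\cC$ of length $n$ has the \emph{weight enumerator}
\[
  W_\cC(x,y)=\sum_{\vc\in\cC}x^{n-\wH(\vc)}y^{\wH(\vc)},
\]
which is homogeneous of degree $n$. The code is \emph{self-dual} if
$\cC=\cC^\perp$, and \emph{formally self-dual} if $W_\cC=W_{\cC^\perp}$. In
both cases its dimension is $n/2$. It is \emph{even} if all its weights are
even, and \emph{transitive} if the coordinate permutations preserving it act
transitively on the coordinates.

On the imaginary axis, the \emph{theta series} of a lattice $\Lambda$ is
$\Theta_\Lambda(i\tau)=\sum_{\boldsymbol{\lambda}\in\Lambda}
q^{\|\boldsymbol{\lambda}\|^2}$. We use the power series
\[
  \theta(x)=1+2\sum_{m\geq1}x^{m^2},\qquad -1<x<1.
\]
The Jacobi theta functions are $\vartheta_3(i\tau)=\theta(q)$ and
$\vartheta_4(i\tau)=\theta(-q)$, and we have
$\Theta_{\Z^n}(i\tau)=\theta(q)^n$.

\begin{definition}[Construction A]
The lattice associated with a code $\cC$ of length $n$ is
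\[
  \LA=\tfrac{1}{\sqrt2}\,\{\boldsymbol{x}\in\Z^n:
  \boldsymbol{x}\bmod 2\in\cC\}.
\]
\end{definition}

This lattice contains $\sqrt2\,\Z^n$ with index $|\cC|$. Its volume is
therefore $1$ when $\cC$ is an $[n,n/2]$ code.

\section{Secrecy Function of a Lattice}

Only lattices of volume $1$ occur below, so we state the design criterion
of~\cite{OSB} in that case.

\begin{definition}[Secrecy function and secrecy gain]
For a lattice $\Lambda\subset\mathbb{R}^n$ of volume $1$, these are
\[
  \Xi_\Lambda(\tau)=\frac{\Theta_{\Z^n}(i\tau)}{\Theta_\Lambda(i\tau)}
  \quad\text{and}\quad
  \xi_\Lambda=\sup_{\tau>0}\Xi_\Lambda(\tau).
\]
\end{definition}

\section{Secrecy Gain of Construction A Lattices}
\label{sec:main}

The even and the odd integers give the two positive sums
\[
  \alpha=\sum_{m\text{ even}}q^{m^2/2},\qquad
  \beta=\sum_{m\text{ odd}}q^{m^2/2}.
\]

\begin{lemma}[Duplication]
\label{lem:dup}
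$\theta(\pm q)^2=\alpha^2\pm\beta^2$.
\end{lemma}
\begin{IEEEproof}
The map $(j,k)\mapsto(u,v)=(j+k,j-k)$ is a bijection from $\Z^2$ onto the pairs
of equal parity, and $j^2+k^2=(u^2+v^2)/2$ has the parity of $u$. Hence
\[
  \theta(\pm q)^2=\sum_{u\equiv v\ (\mathrm{mod}\ 2)}
  (\pm1)^u q^{(u^2+v^2)/2}=\alpha^2\pm\beta^2.
\]
\end{IEEEproof}

The next statement contains~\cite[Th.~2]{BLY}, which is the case of a formally
self-dual code.

\begin{theorem}
\label{thm:main}
Let $\cC$ be any $[n,n/2]$ code, and put
\[
  f_\cC(t)=W_\cC\bigl(\sqrt{1+t},\sqrt{1-t}\bigr),\qquad
  t(\tau)=\frac{\vartheta_4^2(i\tau)}{\vartheta_3^2(i\tau)}.
\]
Then the range of $t(\tau)$ for $\tau>0$ is exactly $(0,1)$, and
\begin{equation}
  \label{eq:main}
  \bigl[\Xi_{\LA}(\tau)\bigr]^{-1}=2^{-n/2}f_\cC(t(\tau)).
\end{equation}
Consequently, $\xi_{\LA}=2^{n/2}/\inf_{0<t<1}f_\cC(t)$, and $\tau$ maximizes
$\Xi_{\LA}$ if and only if $t(\tau)$ minimizes $f_\cC$ on $(0,1)$.
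\end{theorem}
\begin{IEEEproof}
\emph{The formula.} Sum $q^{\|\boldsymbol{x}\|^2/2}$ over the integer vectors
$\boldsymbol{x}$ that reduce to a given codeword. Each $0$ of the codeword
contributes a factor $\alpha$ and each $1$ a factor $\beta$, so
$\Theta_{\LA}(i\tau)=W_\cC(\alpha,\beta)$. By Lemma~\ref{lem:dup},
\begin{equation}
  \label{eq:pm}
  1+t=\frac{2\alpha^2}{\theta(q)^2},\qquad
  1-t=\frac{2\beta^2}{\theta(q)^2}.
\end{equation}
Dividing $W_\cC(\alpha,\beta)$ by $\theta(q)^n$ gives~\eqref{eq:main}, by
homogeneity.

\emph{The range.} We have $t<1$ by~\eqref{eq:pm}. Factoring the difference of
squares in Lemma~\ref{lem:dup} gives
\[
  \theta(-q)^2=(\alpha+\beta)(\alpha-\beta)=\theta(\sqrt q)\,\theta(-\sqrt q).
\]
A zero of $\theta$ at $-r\in(-1,0)$ would thus force zeros at
$-r^2,-r^4,-r^8,\dots$, contradicting $\theta(0)=1$. Hence $t>0$. As $q\to0$,
we have $t\to1$. As $q\to1$, we have $t\to0$, because $\theta(q)\to\infty$
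while the alternating series $\theta(-q)=1-2(q-q^4+q^9-\cdots)$ stays in
$[-1,1]$. By continuity, $t$ takes every value in $(0,1)$.
\end{IEEEproof}

\begin{example}
The extended Hamming code has $W_\cC=x^8+14x^4y^4+y^8$, so
$f_\cC(t)=16(t^4-t^2+1)$. The minimum is $12$, and the secrecy gain is $4/3$.
\end{example}

\begin{remark}
The one ingredient that we kept cannot be avoided. For $\cC=\{00,11\}$,
formula~\eqref{eq:main} says that $\theta(q)^2=\alpha^2+\beta^2$. Replacing $q$
by $-q$ in this identity of power series gives the other half of
Lemma~\ref{lem:dup}.
\end{remark}

\begin{remark}
\label{rem:mono}
Theorem~\ref{thm:main} does not need the monotonicity of $t(\tau)$ stated
in~\cite[Lem.~4 and Rem.~4]{BLY}, but this too follows from
Lemma~\ref{lem:dup}. Let $s(q)=\theta(-q)/\theta(q)$, which lies in $(0,1)$ by
the proof above. Since $s(\sqrt q)=(\alpha-\beta)/(\alpha+\beta)$,
\[
  s(q)^2=\frac{\alpha^2-\beta^2}{\alpha^2+\beta^2}
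  =\frac{2s(\sqrt q)}{1+s(\sqrt q)^2}.
\]
The function $2x/(1+x^2)$ is strictly increasing on $(0,1)$. So if $s$ is
strictly decreasing on $(0,r)$, it is strictly decreasing on $(0,\sqrt r)$.
The power series $s=1-4q+\cdots$ is strictly decreasing near $0$, and hence, by
iteration, on all of $(0,1)$. Thus $t=s^2$ is strictly increasing in $\tau$.
\end{remark}

\section{Secrecy Gain at the Symmetry Point}
\label{sec:sym}

For an even formally self-dual code, Gleason's theorem is used in~\cite{BLY} to
write
\[
  2^{-n/2}f_\cC(t)=P(h)=\sum_{r=0}^{\lfloor n/8\rfloor}a_rh^r,
  \qquad h=t^4-t^2+1.
\]
It is asserted in~\cite[Th.~3]{BLY} that, for $n\geq8$, the condition
\begin{equation}
  \label{eq:cond}
  P'(3/4)=\sum_{r\geq1}ra_r(3/4)^{r-1}>0
\end{equation}
implies $\xi_{\LA}=\Xi_{\LA}(1)$. The argument there uses $P'(h)\geq P'(3/4)$
for $3/4\leq h<1$, which can fail when some $a_r$ is negative. The assertion
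itself can fail as well.

\begin{proposition}
\label{prop:counter}
There is an even formally self-dual $[22,11]$ code that
satisfies~\eqref{eq:cond} and whose secrecy gain is not attained at any
$\tau>0$.
\end{proposition}
\begin{IEEEproof}
Let $\cR$ be the repetition code of length $6$. Let $\cD$ be the $[10,5]$ code
of pairs $(m,(1+X+X^2)m)$ with $m\in\F_2[X]/(X^5-1)$. It has a generator matrix
$(\mathsf{I}\mid\mathsf{M})$ with $\mathsf{M}$ circulant. Its dual, generated
by $(\mathsf{M}^{\mathsf{T}}\mid\mathsf{I})$, is mapped onto $\cD$ by swapping
the two halves and reversing each.

The cyclic shifts of $m=1$, $1+X$, and $1+X^2$ give five words each, of weights
$4$, $4$, and $6$. The other words of $\cD$ are zero and the complements of
these sixteen words. Thus
\[
  W_\cD=x^{10}+15x^6y^4+15x^4y^6+y^{10}.
\]
The direct sum $\cC=\cR\oplus\cR^\perp\oplus\cD$ is therefore even and
equivalent to its dual.

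Put $x^2=(1+t)/2$, $y^2=(1-t)/2$, and $p=x^2y^2$. As $x^2+y^2=1$, we get
\begin{align*}
  W_\cR&=x^6+y^6=1-3p,\\
  W_{\cR^\perp}&=x^6+15x^4y^2+15x^2y^4+y^6=1+12p,\\
  W_\cD&=(1-5p+5p^2)+15p^2.
\end{align*}
Let $w=4p(1-4p)=t^2(1-t^2)=1-h$, so that $0<w\leq1/4$. The product of the three
enumerators is
\begin{align*}
  P(h)&=\bigl(1+\tfrac94w\bigr)\bigl(1-\tfrac54w\bigr)
       =1+w\bigl(1-\tfrac{45}{16}w\bigr)\\
      &=-\tfrac{13}{16}+\tfrac{37}{8}h-\tfrac{45}{16}h^2.
\end{align*}
Here $P'(3/4)=13/32>0$. However, $P(h)>1$ for $0<w\leq1/4$, and $P(h)\to1$ as
$t\to1$. By Theorem~\ref{thm:main}, $\Xi_{\LA}(\tau)<1=\xi_{\LA}$ for every
$\tau>0$.
\end{IEEEproof}

This lattice has the same theta series as its dual
$\Lambda_{\mathrm{A}}(\cC^\perp)$, that is, it is formally unimodular. It
therefore also refutes~\cite[Conj.~1]{BLY}, according to which every such
lattice attains its secrecy gain at $\tau=1$.

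For a positive result, we look at one coordinate $j$ at a time. Define
\[
  A_j(y)=\sum_{\substack{\vc\in\cC\\c_j=0}}y^{\wH(\vc)},\qquad
  B_j(y)=\sum_{\substack{\vc\in\cC\\c_j=1}}y^{\wH(\vc)-1}.
\]

\begin{lemma}
\label{lem:cross}
Let $\cC$ be any code and $0<y_0<1$. If $B_j(y_0)=y_0A_j(y_0)$, then
$B_j(y)\leq yA_j(y)$ for $0<y\leq y_0$.
\end{lemma}
\begin{IEEEproof}
See the Appendix, which uses the FKG inequality.
\end{IEEEproof}

\begin{theorem}
\label{thm:sd}
Let $\cC$ be a self-dual code or a transitive formally self-dual code. Then
$\Xi_{\LA}$ is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. In
particular, $\xi_{\LA}=\Xi_{\LA}(1)$.
\end{theorem}
\begin{IEEEproof}
Let $y=\beta/\alpha=\sqrt{(1-t)/(1+t)}\in(0,1)$, which decreases with $\tau$ by
Remark~\ref{rem:mono}. By~\eqref{eq:main}, the reciprocal of the secrecy
function is
\[
  G(y)=(1+y^2)^{-n/2}\,W_\cC(1,y).
\]
At $\tau=1$ we have $\alpha=\vartheta_3(2i)$ and
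$\alpha+\beta=\vartheta_3(i/2)$. Jacobi's formula
$\vartheta_3(i/\tau)=\sqrt\tau\,\vartheta_3(i\tau)$~\cite[Ch.~4]{CS} then shows
that $\tau=1$ corresponds to $y_0=\sqrt2-1$.

Let $\mathsf{H}(a,b)=(a+b,a-b)/\sqrt2$, and regard a pair of reals as a
function on $\F_2$. For any pairs $\varphi_1,\dots,\varphi_n$, character
orthogonality and $|\cC^\perp|=2^{n/2}$ give the MacWilliams identity in the
form~\cite[Ch.~5]{MS}
\begin{equation}
  \label{eq:mw}
  \sum_{\vc\in\cC}\prod_{\ell=1}^n\varphi_\ell(c_\ell)
  =\sum_{\vc\in\cC^\perp}\prod_{\ell=1}^n(\mathsf{H}\varphi_\ell)(c_\ell).
\end{equation}
Taking every $\varphi_\ell=(1,y)$ yields $G(y)=G(\sigma(y))$, where
$\sigma(y)=(1-y)/(1+y)$. The decreasing map $\sigma$ exchanges $(0,y_0]$ and
$[y_0,1)$, so it suffices to show that $G'\leq0$ on $(0,y_0]$.

The polynomial $W_\cC(1,y)$ equals $A_j+yB_j$ for each $j$, and its derivative
is $\sum_jB_j$. Hence
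\begin{equation}
  \label{eq:der}
  G'(y)=(1+y^2)^{-n/2-1}\sum_{j=1}^n\bigl(B_j(y)-yA_j(y)\bigr).
\end{equation}
By Lemma~\ref{lem:cross}, we only need each summand to vanish at $y_0$.

If $\cC$ is self-dual, take $\varphi_j=(-y_0,1)$, which $\mathsf{H}$ negates,
and for $\ell\neq j$ take $\varphi_\ell=(1,y_0)$, which $\mathsf{H}$ fixes.
Then~\eqref{eq:mw} says that $B_j(y_0)-y_0A_j(y_0)$ equals its own negative.

If $\cC$ is transitive, the summands in~\eqref{eq:der} are all equal. Their sum
vanishes at $y_0$, because $G=G\circ\sigma$, $\sigma(y_0)=y_0$, and
$\sigma'(y_0)=-1$.
\end{IEEEproof}

\section{Conclusion and Future Work}

The secrecy gain formula of~\cite{BLY} holds for all binary linear codes of
rate $1/2$, and one substitution in $\Z^2$ gives both the formula and the range
of its parameter. Duality matters only when one asks where the maximum lies. It
lies at $\tau=1$ for self-dual codes and for transitive formally self-dual
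codes, but not for every even formally self-dual code
satisfying~\eqref{eq:cond}. It would be useful to find a condition that covers
the tailbiting codes of~\cite{BLY}. Our arguments do not address the
Belfiore--Sol\'e conjecture for unimodular lattices outside binary
Construction~A.

\appendices
\section{Proof of Lemma~\ref{lem:cross}}

We use the FKG inequality~\cite{FKG}. Let $\mu$ be a positive probability
measure on the subsets of a finite set, with
$\mu(S\cup T)\mu(S\cap T)\geq\mu(S)\mu(T)$ for all $S,T$. Then any two
functions that are nondecreasing under inclusion have nonnegative covariance.

The subset expansion below is the random-cluster representation of Fortuin and
Kasteleyn (see~\cite{Grimmett}), which for weight enumerators is due to
Greene~\cite{Greene}. Inequality~\eqref{eq:ms} is the Moore--Shannon
inequality~\cite{MooreShannon}, with its standard covariance proof
(cf.~\cite[Ch.~2]{Grimmett}).

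Let $E=\{1,\dots,n\}\setminus\{j\}$. For $S\subseteq E$, let $\cC_S$ be the
subcode of words supported in $S$. Put $\chi(S)=1$ if some codeword with
$c_j=1$ is supported in $S\cup\{j\}$, and $\chi(S)=0$ otherwise. When such
codewords exist, they form a coset of $\cC_S$. With $v=y/(1-y)$, the binomial
theorem gives $y^{|T|}=(1-y)^{n-1}\sum_{T\subseteq S\subseteq E}v^{|S|}$ for
$T\subseteq E$. Summing over codewords, we obtain
\begin{align*}
  A_j(y)&=(1-y)^{n-1}\sum_{S\subseteq E}|\cC_S|\,v^{|S|},\\
  B_j(y)&=(1-y)^{n-1}\sum_{S\subseteq E}\chi(S)\,|\cC_S|\,v^{|S|}.
\end{align*}
Thus $u=B_j/A_j$ is the mean of $\chi$ under the probability measure $\mu(S)$
proportional to $|\cC_S|v^{|S|}$. Since $u(y_0)=y_0\in(0,1)$, the function
$\chi$ is not constant, so $0<u<1$ for all $y\in(0,1)$.

The measure $\mu$ satisfies the FKG hypothesis, because
\[
  |\cC_S|\,|\cC_T|=|\cC_S+\cC_T|\,|\cC_S\cap\cC_T|
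  \leq|\cC_{S\cup T}|\,|\cC_{S\cap T}|.
\]
Both $\chi(S)$ and $|S|-\chi(S)$ are nondecreasing. Therefore
\begin{equation}
  \label{eq:ms}
  v\frac{\mathrm{d}u}{\mathrm{d}v}=\Cov(\chi,|S|)\geq\Cov(\chi,\chi)=u(1-u).
\end{equation}
It follows that $u/((1-u)v)$ is nondecreasing in $v$, and hence in $y$. It
equals $1$ at $y_0$. For $0<y\leq y_0$ this gives $u/(1-u)\leq y/(1-y)$, that
is, $u\leq y$.\hfill\IEEEQED

\end{document}
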